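# The Price of Rank and Copying in Learning K-Local Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Abe showed that k-local ranked node rewriting grammars of rank j are polynomially learnable for fixed k and j. We ask how far this can be improved, taking as our measure the exponent of sentence length in the learner's running time. Without copying, the exponent is O(k(j+1)). With unrestricted inside-out copying it is O(kj²ι(j)) for j ≥ 1, where ι(j) is the supremum of the sizes of independent systems of word equations in j unknowns. In particular, rank one grammars with arbitrary copying are polynomially learnable.

For k ≥ 106 we prove lower bounds of Ω(k(j+1)) and Ω(kjι(j)), respectively. They assume an exponential hardness hypothesis, which follows from exponentially secure pseudorandom functions with small formulas. For statistical query learners they need no assumption. Under the hypothesis, copying makes the exponent at least exponential in the rank, and Abe's theorem extends to copying grammars of rank j if and only if ι(j) is finite. Whether it is always finite is an old open question, which we do not settle.

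## 1 Introduction

A constraint on grammars can help to explain language acquisition only if it makes learning affordable. Abe [1, 2] proposed such a constraint, *k-locality*, which allows at most k kinds of rewriting in any one derivation. He showed that it makes Ranked Node Rewriting Grammars (RNRG's) of each fixed rank polynomially learnable from examples alone. His learner lists all the small grammars relevant to the sample and then solves a covering problem.

This leaves two questions. First, the degree of the polynomial grows with locality and rank, and a cleverer learner might avoid that. Second, the bound on the length of the list rests on the assumption that rules neither erase nor copy their arguments. Context free tree grammars [20], from which RNRG's are obtained by restriction, do both, and some constructions of natural language have been argued to require copying [16]. Does locality still suffice for them?

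In this paper we study the least e for which learning takes time ℓ^e on sentences of length ℓ, times a polynomial in the other parameters. The alphabet is fixed and has at least two letters, and copying is inside-out.

| k-local grammars | Upper bound on e | Lower bound on e |
|---|---|---|
| RNRG's of rank j, even with moving and erasing | O(k(j+1)) | Ω(k(j+1)) |
| copying, rank 1 | O(k) | Ω(k) |
| copying, rank j ≥ 1 | O(kj²ι(j)) | Ω(kjι(j)), hence Ω(kj2^j) |

The upper bounds are unconditional and are attained with hypotheses from the class itself. The lower bounds hold for k ≥ 106 and for arbitrary efficiently evaluable hypotheses. They assume Hypothesis 2.1 below, except for statistical query learners, for whom they are unconditional.

The first row says that the exponent of Abe's method is optimal up to a constant factor. The last row says that the cost of copying is governed by a quantity from combinatorics on words, the size ι(j) of independent systems of equations. The question of bounding such systems goes back to Culik and Karhumäki [9].

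## 2 Polynomial Learnability and Its Exponent

### 2.1 The Exponent

The size of a grammar is the number of symbols needed to write it. A learner is given n, ℓ ≥ 2, ε and δ. It draws strings of length at most ℓ from an unknown distribution, labeled by an unknown grammar of size at most n. With probability at least 1−δ it must output a hypothesis of error at most ε.

**Definition 2.1** *The* exponent *e(𝒢) of a class 𝒢 is the infimum of the e ≥ 0 for which there are a polynomial q and a randomized learner for 𝒢 such that both learning and evaluating the hypothesis on one string take time at most q(n, 1/ε, 1/δ)·ℓ^e. The class is* polynomially learnable *if e(𝒢) < ∞.*

Abe also requires the number of examples to be independent of ℓ. Our learners meet this requirement, and our lower bounds do not use it.

### 2.2 Occam Algorithms

We use the same two tools as Abe.

**Theorem 2.1 (Blumer et al. [5])** *Suppose that, for constants a and β < 1, an algorithm maps every sample of m examples of a target of size n to a consistent hypothesis of O(n^a m^β) bits. Then it learns from a number of examples polynomial in n, 1/ε and 1/δ.*

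**Theorem 2.2 (Chvátal [7])** *The greedy algorithm for weighted set cover on m points finds a cover of weight at most 1 + ln m times the minimum.*

### 2.3 A Hardness Hypothesis

By a *formula* we mean one built from literals by binary ∧ and ∨. In the *hidden string problem* with parameter γ > 0, the target is a string κ ∈ {0,1}^d. An example is a pair (φ, φ(κ)), where φ is drawn from an unknown distribution on formulas with at most 2^{γd} leaves. The task is to learn with ε = δ = 1/10, and the time bound includes evaluating the hypothesis. Exhaustive search takes about 2^d trials.

**Hypothesis 2.1** *There is α > 0 such that, for every γ > 0, no randomized algorithm solves the hidden string problem in time O(2^{αd}).*

Either of two familiar assumptions implies this.

1. *Some weak pseudorandom function with d-bit keys has uniform polynomial size formulas and security 2^{Ω(d)}.* Fixing a random input leaves a small formula in the key. See [6] for candidates.
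2. *Learning functions of t out of N variables takes time N^{Ω(t)}* (see [17]). Let κ list the t variables and the truth table. An input then gives a formula in κ with O(N log N) leaves for fixed t. This is below 2^{γd} when t > 2/γ and N is large.

## 3 Node Rewriting Grammars with Copying

Since only yields matter, we write trees as terms over strings, as in macro grammars [11]. The empty string is λ. A *pattern* is a string of terminals from Σ and variables y₁, y₂, …. A *substitution* maps variables to Σ* and is extended to patterns by fixing terminals.

**Definition 3.1 (Grammars)** *A* term *has the form p₀X₁p₁⋯X_sp_s with s ≥ 0. Each p_i is a pattern. Each X_i is an* occurrence *A(θ₁,…,θ_r) of a nonterminal A of rank r, whose arguments are terms. The patterns p_i, at all depths and including the empty ones, are the* slots *of the term.*

*A grammar consists of finitely many* initial terms *without variables and finitely many* rules *A(y₁,…,y_r) → θ, where θ uses only y₁,…,y_r. Its rank is the largest rank of a nonterminal.*

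**Definition 3.2 (Derivations)** *A* derivation *is a finite tree whose root is labeled with an initial term. Each node has one child for each occurrence in its term, labeled with a rule for that nonterminal.*

*The* value *of a node is the pattern obtained from its term by replacing each occurrence A(θ₁,…,θ_r), innermost first, with the value of the corresponding child, in which θ_i is substituted for y_i. The language L(G) is the set of values of roots.*

This is the inside-out mode of derivation [10]: all copies of an argument receive the same string. We consider three classes of grammars of rank at most j.

- IO_j has no further restriction.
- In LIN_j, each variable occurs at most once on the right side of a rule. Arguments may be moved or erased but not copied.
- In RNRG_j, each of y₁,…,y_r occurs exactly once, in that order. These are Abe's grammars, with the variables standing for the open edges and with concatenation written as a terminal node.

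**Example 3.1** The IO₁ grammar with initial term S(a) and rules S(y) → S(yy) and S(y) → y generates {a^{2^n} | n ≥ 0}. This language is not semilinear, so no RNRG generates it.

## 4 K-Local Grammars and Word Equations

**Definition 4.1 (Locality [1])** *The* kind *of an edge in a derivation is the triple consisting of the parent's label, the occurrence rewritten, and the child's label. A grammar is* k-local *if no derivation has more than k kinds of edges. It is* k-simple *if, in addition, it has one initial term, at most k rules, and at most k occurrences in all.*

The grammar of Example 3.1 is 3-local. Abe's normal form carries over unchanged.

**Lemma 4.1 (Normal Form)** *A k-local grammar G of size n has O(n^{k+1}) k-simple subgrammars, and L(G) is the union of their languages.*

**Proof:** Take the initial term and the rules used in one derivation. Different rules label the children of edges of different kinds, and different occurrences are rewritten by edges of different kinds. So there are at most k of each. The subgrammar they form is k-local, because its derivations are derivations of G. There are O(n^{k+1}) ways to choose an initial term and at most k rules. □

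The *skeleton* of a k-simple grammar is the list of its initial term and rules with the slots left blank. For LIN_j and RNRG_j we keep the variables in the skeleton and cut the slots at them, so that slots are terminal strings. For fixed k and j there are finitely many skeletons up to renaming, and locality depends only on the skeleton.

Each term has one slot, plus r+1 for each occurrence of rank r. Cutting at variables adds at most kj slots. In either case, a skeleton has at most 3k(j+1) slots.

With copying, a slot can contain arbitrarily many occurrences of variables. A single sentence may then be compatible with exponentially many fillings. The following quantity controls how many fillings really differ.

**Definition 4.2** *Equations U_a = V_a (a = 1,…,c) between patterns in y₁,…,y_j are* independent *if there are substitutions h₁,…,h_c such that*

$$h_a(U_{a'})=h_a(V_{a'})\iff a\ne a'.$$

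*Let ι(j) be the supremum of the possible c.*

Coding letters by blocks shows that ι(j) is the same over all finite alphabets with at least two letters. It is nondecreasing, and ι(0) = 1.

Two letters can be regarded as two further unknowns. Hence all the ι(j) are finite exactly when independent *constant-free* systems have bounded size for every number of unknowns. Such systems are never infinite [3], but a bound is known only up to three unknowns [18]; see [12] for recent work on that case.

**Lemma 4.2** *ι(1) ≤ 4.*

**Proof:** We use three known facts about an equation in one unknown whose sides are different patterns.

- If it has finitely many solutions, it has at most three (Nowotka and Saarela [18, Theorem 25]).
- Otherwise its solution set is (uv)*u for some primitive uv ([15]; see [18, Theorem 6]).
- For primitive uv, its solutions in (uv)⁺u form the whole of that set or number at most one (see [18, Lemma 7]).

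Suppose c ≥ 5. The first equation has the distinct solutions h₂,…,h_c, so its solution set has the form (uv)*u. At least three of these solutions lie in (uv)⁺u. If h_a is one of the three, then equation a holds at the other two and fails at h_a. This contradicts the third fact. □

Karhumäki and Plandowski [13] showed that ι(j) = Ω(j⁴). The next lemma is auxiliary. It serves only to put a larger explicit number in our lower bound, and our theorems in terms of ι(j) do not depend on it.

**Lemma 4.3** *ι(j+1) ≥ 2ι(j). Hence ι(j) ≥ 2^j.*

**Proof:** Take an independent system of size c, a new letter #, and a new unknown y. Let

$$W=U_1\#V_1\#\cdots U_c\#V_c\#,$$

and let W_a be W with U_a and V_a exchanged. Then h_{a′}(W_a) = h_{a′}(W) for a′ ≠ a. The words w = h_a(W) and w′ = h_a(W_a) are different and have equal length, so they do not commute.

Extend h_a to h_{a,0} by y ↦ λ, and to h_{a,1} by y ↦ h_a(W). Consider the equations

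$$E_{a,0}:\ W\,W_a\,y=y\,W_a\,W,\qquad\qquad E_{a,1}:\ W_a\,y=y\,W_a.$$

For a′ ≠ a, both extensions of h_{a′} send W, W_a and y to powers of one word, so both equations hold. Under h_{a,0} they read ww′ = w′w and w′ = w′. Under h_{a,1} they read ww′w = ww′w and w′w = ww′. Thus each new substitution fails exactly its own equation. □

Now fix a nonempty sample, and let F be the set of factors of its strings, positive or negative. Identifying all strings outside F with a single element 0 gives a monoid M = F ∪ {0}, a construction familiar from semigroup theory [19]. For m strings of length at most ℓ we have |M| = O(mℓ²).

**Definition 4.3** *The* profile *of a pattern in y₁,…,y_r is the function M^r → M that it defines by substitution and multiplication in M.*

**Lemma 4.4 (Few Profiles)** *If r ≤ j and ι(j) < ∞, then patterns in y₁,…,y_r have at most 2^j|M|^{(j+1)ι(j)} different profiles.*

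**Proof:** Let p be a pattern, and let X be the set of variables occurring in it. A *fact* is a pair (h, z) with h: X → F and z ∈ F. A pattern p′ over Σ ∪ X *satisfies* this fact if h(p′) = z. Let Φ(p) be the set of facts that p satisfies.

The sets X and Φ(p) determine the profile of p. Its value is 0 if a variable in X receives 0. Otherwise its value is given by a fact in Φ(p), or is 0 if there is no such fact.

Choose an inclusion-minimal Ψ(p) ⊆ Φ(p) such that every pattern over Σ ∪ X satisfying Ψ(p) satisfies Φ(p). By minimality, for each f ∈ Ψ(p) some pattern p_f satisfies Ψ(p) ∖ {f} but not Φ(p), and therefore not f. The equations p = p_f are independent, as witnessed by the substitutions in the facts of Ψ(p). Hence |Ψ(p)| ≤ ι(j).

If p and p′ have the same X and Ψ(p) = Ψ(p′), then Φ(p) ⊆ Φ(p′) and conversely. So they have the same profile. There are at most 2^j choices of X, and for each at most (|F|^{j+1}+1)^{ι(j)} ≤ |M|^{(j+1)ι(j)} choices of Ψ. □

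## 5 K-Local Languages Are Learnable When Independent Systems Are Bounded

**Theorem 5.1** *Let k ≥ 1. The following classes are polynomially learnable, with hypotheses from the class itself and with a number of examples independent of ℓ.*

1. *k-local RNRG_j and k-local LIN_j, with exponent O(k(j+1)).*
2. *k-local IO_j for j ≥ 1, provided that ι(j) < ∞, with exponent O(kj²ι(j)).*

*The constants in these exponents are absolute.*

**Proof:** We follow Abe's plan, with profiles in place of substrings of the examples. Let G be the target, of size at most n.

1. *List the profiles.* In case 2, the profile of a concatenation is the pointwise product of the profiles. For each r ≤ j, start from λ and search breadth first, appending one terminal or variable at a time and discarding profiles already seen. This finds every profile, together with a shortest pattern having it. By Lemma 4.4 it takes time |M|^{O(jι(j))}, and the algorithm need not know ι(j). In case 1 the slots are terminal strings, so the same search runs over M itself.

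2. *Form the candidates.* Fill each k-simple skeleton of the class in all possible ways with these shortest representatives. There are O(|M|^{3k(j+1)}) candidates in case 1, and O(|M|^{3k(j+1)²ι(j)}) in case 2.

   Profiles respect both concatenation and substitution. So, by induction on derivations, replacing slots by others with the same profiles preserves the profile of the value of every node. A sample string is the only string with its image in M. Hence every k-simple grammar of the class labels the sample exactly as some candidate of no greater size does.

3. *Run the candidates on the sample.* For a nonterminal A of rank r, let R_A ⊆ M^r × M contain (g, z) if some derivation starting with a rule for A has a value whose profile sends g to z. We compute these relations by iteration from the empty ones.

   In each round, for every rule and every g, compute the set of possible values of each subterm, working from the inside out. A slot has one value. A concatenation has the product of the sets of its parts. An occurrence of B has those z for which (g′, z) ∈ R_B for some tuple g′ of possible values of its arguments. This is exact, because different occurrences are expanded independently and each is evaluated at just one tuple.

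   There are O(|M|^{j+1}) rounds, so the time is |M|^{O(j+1)} per candidate. Evaluating the initial term in the same way gives the sample strings generated. Discard every candidate that generates a negative example.

4. *Cover the positive examples.* By Lemma 4.1 and step 2, the remaining candidates contain a cover of total size O(n^{k+2}). Theorem 2.2 finds a cover of total size O(n^{k+2} log 2m). Output its union, with disjoint sets of nonterminals. The union is k-local, belongs to the class, and is consistent with the sample.

By Theorem 2.1, a number m of examples polynomial in n, 1/ε and 1/δ suffices. Since |M| = O(mℓ²), the running time has the stated exponent. Step 3, applied to a single string, evaluates the hypothesis within the same bound. □

By Lemma 4.2, the proviso holds at the rank of tree adjoining grammars.

**Corollary 5.1** *For every k, k-local IO₁ is polynomially learnable with exponent O(k), however many copies its rules make.*

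## 6 The Exponents Cannot Be Much Lower

We use a prediction-preserving reduction in the sense of Pitt and Warmuth [21]. The grammar stores a hidden string, and the sentence carries a formula to be evaluated on it. Throughout this section,

$$k\ge106,\qquad K=\lfloor (k-95)/11\rfloor\ge k/116 .$$

Call (𝒢, t) *admissible* in either of these cases:

- 𝒢 is k-local RNRG_j, and t = K(j+1).
- 𝒢 is k-local IO_j with j ≥ 1, and t = Kjc for an integer c with 1 ≤ c ≤ ι(j).

**Lemma 6.1 (Storage)** *Let (𝒢, t) be admissible. For every b ≥ 1 there are k-simple grammars G_κ ∈ 𝒢 of size O(b), one for each κ ∈ {0,1}^{tb}, and an encoding of formulas, such that*

$$\mathrm{enc}(\varphi)\in L(G_\kappa)\iff\varphi(\kappa)=1 .$$

*For a formula with f leaves, the encoding has length O(fb4^b) and is computable in time f4^b·poly(b). The constants depend only on 𝒢 and t.*

**Proof:** Let Γ = {0, 1, #}. We use the seven letters of Γ together with ∧, ∨, [ and ]. Coding them by blocks of three bits at the end changes neither rank nor locality.

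Split κ into t blocks κ_i ∈ {0,1}^b. In steps 1 and 2 we construct a nonterminal A, generating only strings over Γ, and strings x_{i,z} ∈ Γ⁺ of length O(b2^b) that do not depend on κ, such that

$$A\text{ generates }x_{i,z}\iff\kappa_i=z. \tag{∗}$$

If A has arguments, they are initially λ.

1. *Storage without copying.* Let Q have rank j and the rules

   $$Q(y_1,\dots,y_j)\to \sigma\,Q(y_1,\dots,y_j)\ \ (\sigma\in\Gamma)\quad\mid\quad y_1\,Q(y_2,\dots,y_j,\lambda)\quad\mid\quad y_1\cdots y_j .$$

   The middle rule is omitted if j = 0. These are RNRG rules, and they treat the arguments as a queue. The term Q(w₁,…,w_j) generates exactly Γ\*w₁Γ\*⋯w_jΓ\*. Indeed, every output has this form by induction, and every string of this form is obtained with j uses of the middle rule.

   Define the *item* ⟨i, z⟩ = #1^i0z#. Divide the indices 1,…,t into K groups of size j+1. For each group i₀ < ⋯ < i_j, give the rank zero nonterminal A the rule

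   $$A\to Q(\lambda,\dots,\lambda)\ \langle i_0,\kappa_{i_0}\rangle\ Q(\langle i_1,\kappa_{i_1}\rangle,\dots,\langle i_j,\kappa_{i_j}\rangle).$$

   To form x_{i,z}, go through the indices i′ in the group of i in increasing order. For i′ = i write the single item ⟨i, z⟩. For each other i′ write all 2^b items with index i′.

   If κ_i = z, the rule for this group generates x_{i,z}. Conversely, the only factors of x_{i,z} in #{0,1}⁺# are the items written. A rule generating it must therefore belong to this group and must have κ_i = z. This proves (∗).

2. *Storage with copying.* Fix an independent system U_a = V_a (a = 1,…,c) over {0,1}, with substitutions h_a. Index the blocks of κ by pairs (s, a), where 1 ≤ s ≤ Kj and 1 ≤ a ≤ c.

   For z ∈ {0,1}^b, let C_a(z) be the pattern obtained from z by replacing each 0 with U_a# and each 1 with V_a#. If a′ ≠ a, then h_a(C_{a′}(z)) does not depend on z. On the other hand, h_a(C_a(z)) determines z, since h_a(U_a) and h_a(V_a) are different and contain no #. Put

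   $$p_s=1^s\#y_1\#\cdots\#y_j\#\;C_1(\kappa_{s,1})\cdots C_c(\kappa_{s,c}),$$

   $$x_{(s,a),z}=h_a\big(1^s\#y_1\#\cdots\#y_j\#\;C_1(z)\cdots C_c(z)\big).$$

   Let A and B have rank j and the rules

   $$\begin{aligned}
   A(y_1,\dots,y_j)&\to A(y_1,\dots,y_{j-1},y_j\sigma) &&(\sigma\in\{0,1\}),\\
   A(y_1,\dots,y_j)&\to A(y_1y_2,y_3,\dots,y_j,\lambda) &&(\text{if } j\ge2),\\
   A(y_1,\dots,y_j)&\to B(p_{(g-1)j+1},\dots,p_{gj}) &&(g=1,\dots,K),\\
   B(y_1,\dots,y_j)&\to B(y_2,\dots,y_j,y_1)\ \mid\ y_1 .
   \end{aligned}$$

   The first two lines build an arbitrary tuple of binary strings, and B selects any one of its arguments. So A(λ,…,λ) generates exactly the strings h(p_s), where h ranges over the binary substitutions and 1 ≤ s ≤ Kj.

   Suppose h(p_{s′}) = x_{(s,a),z}. The first j+1 occurrences of # force s′ = s and h = h_a. Cancel the common heading and the factors coming from C_{a′} with a′ ≠ a. What remains is h_a(C_a(κ_{s,a})) = h_a(C_a(z)), so κ_{s,a} = z. Conversely, if κ_{s,a} = z then h_a(p_s) = x_{(s,a),z}. This proves (∗).

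3. *Evaluating formulas.* A literal concerns one bit of some block κ_i. Replace it with the disjunction of the 2^{b−1} statements "κ_i = z" that make it true. Encode such a statement as [x_{i,z}]. Encode a conjunction as [∧e₁e₂] and a disjunction as [∨e₁⋯e_u], where the e's encode the parts. The stated bounds on length and time follow.

   Complete G_κ with the initial term T and the rules

   $$T\to[\wedge\,T\,T]\ \mid\ [\vee\,D\,T\,D]\ \mid\ [A],\qquad D\to\lambda\ \mid\ \sigma D\ \mid\ [D]D,$$

   where σ ranges over Γ ∪ {∧, ∨}. The nonterminal D generates exactly the strings with balanced brackets. Call [w] a *unit* if w is balanced. Every encoding is a unit, and so is every string generated by T. A balanced string factors uniquely into units and letters other than brackets.

   The second letter of an encoding determines which rule for T can generate it. By unique factorization, T generates [∧e₁e₂] exactly when it generates both e₁ and e₂. It generates [∨e₁⋯e_u] exactly when it generates some e_i. With (∗), induction on the formula gives the required equivalence.

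4. *Counting kinds.* The number of kinds of edges is at most the sum, over all occurrences, of the number of rules for the nonterminal occurring. The nonterminal T contributes 4·3 and D contributes 9·7, for a total of 75.

   In step 1, A contributes K and Q at most 5(2K+4), giving at most 11K+95 ≤ k. In step 2, A contributes at most 4(K+3) and B contributes 2(K+1), giving at most 6K+89 ≤ k. The numbers of rules and of occurrences are also at most k, so G_κ is k-simple. Its size is O(b). □

**Theorem 6.1** *Assume Hypothesis 2.1 with constant α, and let k ≥ 106. Then*

$$e(k\text{-local RNRG}_j)\ \ge\ \frac{\alpha\,k(j+1)}{464}-1,\qquad e(k\text{-local IO}_j)\ \ge\ \frac{\alpha\,k\,j\,\iota(j)}{464}-1 ,$$

*for j ≥ 0 and j ≥ 1 respectively. The second exponent is infinite if ι(j) is.*

**Proof:** Let (𝒢, t) be admissible, and suppose a learner for 𝒢 achieves exponent e. We solve the hidden string problem with γ = 1/t. Put b = ⌈d/t⌉ and pad κ with zeros to length tb.

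Each formula has at most 2^b leaves, so its encoding has length at most ℓ = O(b8^b). Run the learner on the encoded examples. By Lemma 6.1 they are labeled by a grammar of size O(b). Classify a new formula by applying the resulting hypothesis to its encoding.

Including the cost of encoding, this takes time

$$8^{(e+1)b}\,\mathrm{poly}(b)=O\big(2^{4(e+1)d/t}\big).$$

Hypothesis 2.1 therefore gives e ≥ αt/4 − 1. Now use K ≥ k/116, and in the second case let c range up to ι(j). □

The first bound also applies to LIN_j, which contains RNRG_j. Combining the second with Theorem 5.1 and Lemma 4.3 gives our main conclusion.

**Corollary 6.1** *Assume Hypothesis 2.1, and let k ≥ 106 and j ≥ 1. Then k-local IO_j is polynomially learnable if and only if ι(j) is finite. In any case its exponent is at least αkj2^j/464 − 1.*

Erasure is not responsible for this. If we drop B and use the rules A(y₁,…,y_j) → p_s for s ≤ K, no rule erases anything, and only the factor j is lost.

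Two consequences of Lemma 6.1 need no hypothesis. The first concerns the list of relevant grammars on which Abe's proof depends. The second concerns *statistical query* learners. Instead of examples, such a learner receives expectations of [−1,1]-valued functions of a labeled example, to within an additive tolerance τ.

**Theorem 6.2** *Let (𝒢, t) be admissible.*

1. *For infinitely many L, some set of strings of total length at most L is labeled in at least L^{t/3} different ways by the k-simple grammars of 𝒢.*
2. *If a statistical query learner for 𝒢 has its number of queries and 1/τ both bounded by q(n, 1/ε, 1/δ)·ℓ^e for a polynomial q, then e ≥ t/6.*

**Proof:** Put d = tb.

For 1, encode the d positive literals. For large b their total length is O(b²4^b) ≤ 8^b. The grammars G_κ label them in all 2^d = (8^b)^{t/3} ways.

For 2 we use the orthogonality argument of Blum et al. [4]. Choose a uniformly random set of bits of κ, and encode a formula with O(d²) leaves for their parity. Then ℓ = 4^b·poly(b), and the 2^d targets, written with values ±1, are orthonormal.

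A query has the form g₀(x) + (label)·g₁(x) with |g₁| ≤ 1. Answer it with the expectation of g₀. By Bessel's inequality this answer is legal for all but τ⁻² targets. By the same inequality, a hypothesis has error at most 1/10 for at most one target.

Thus, for each setting of its coins, a learner making N queries succeeds on at most Nτ⁻² + 1 targets against an oracle that gives this answer whenever it is legal. Success with probability 9/10 forces Nτ⁻² = Ω(2^{tb}). Since Nτ⁻² ≤ 4^{3eb}·poly(b), we obtain 6e ≥ t. □

Part 1 and step 2 of the proof of Theorem 5.1 give an unconditional equivalence. For k ≥ 106 and j ≥ 1, the k-simple IO_j grammars have polynomially many behaviors on every sample if and only if ι(j) is finite.

## 7 Discussion: What Locality Can and Cannot Explain

Locality bounds the number of rules that interact in a sentence, but it does not bound how much each rule can hide. A rule of rank j without copying can hide about j separate pieces of a sentence, and the queue in Lemma 6.1 lets a fixed number of auxiliary rules place all of them independently. This is why locality and rank multiply in the exponent.

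With copying, one slot can hide a separate piece for each equation of an independent system. Each choice of arguments displays one piece and conceals the others. Lemma 4.4 shows that, up to a factor of order j, a slot can hide no more than this.

For a theory of acquisition based on locality, moving and erasing therefore cost nothing beyond a constant factor in the exponent. The same holds for unlimited copying of a single argument. The expensive operation is the joint copying of many arguments. Our lower bounds concern worst case distributions, however, and say nothing about the sentences that children actually hear.

## 8 Conclusions

Under Hypothesis 2.1 and for k ≥ 106, we have determined the exponent of learning k-local RNRG's up to a constant factor, and that of k-local copying grammars up to a factor of order j in terms of ι(j). We have not optimized the number 106. For j ≥ 2 we have not decided whether ι(j) is finite. We have shown that, under the hypothesis, this is exactly the question of whether Abe's theorem survives copying at rank j.

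The normal form and the covering strategy are Abe's [1, 2]. The closest earlier work that we know on learning with copying makes other concessions. Kearns and Pitt [14] learn patterns with boundedly many variables, without recursion and under product distributions on the substitutions. Clark and Yoshinaka [8] learn parallel multiple context free grammars using membership queries. Theorem 5.1 allows recursion, any amount of copying and any distribution, and it uses examples alone.
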